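\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathcal{P}_N}

\begin{document}

\title{A block coordinate descent method with generalized gradient projections in arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonettini, Prato and Rebegoldi proved that a block gradient projection method with Armijo linesearch has stationary limit points, provided that the order is cyclic and the inner loops are bounded. We extend their theorem to arbitrary orders and unbounded inner loops, where some condition on the objective is unavoidable. Under a condition that we call rigidity, any sequence having a limit point converges to a stationary point. Every semialgebraic problem, without exception, becomes rigid when $\varepsilon\sum_j\cosh x_j$ or a logistic loss of full rank is added. For any objective in $n$ variables with locally Lipschitz gradient, the separable polynomial perturbations of degree $N\ge n$ for which convergence can fail have codimension at least $N-n+1$, and this bound is attained. For $C^2$ objectives, almost every such perturbation gives a linear rate per sweep in every order.
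\end{abstract}

\section{Introduction}
We consider the constrained problem
\begin{equation}\label{minf}
\min_{x\in\Omega} f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_m\subseteq\R^n,
\end{equation}
where each $\Omega_i\subseteq\R^{n_i}$ is nonempty, closed and convex, and $f$ is of class $C^1$, possibly nonconvex, on an open set $O\supseteq\Omega$. A block gradient projection method changes one block at a time by the rule
\begin{equation}\label{iter}
x_i^+=x_i+\lambda(p-x_i),\qquad p=\arg\min_{u\in\Omega_i}h^i_\sigma(u,x).
\end{equation}
Here $h^i_\sigma$ is a convex model of $f$ and $\lambda$ comes from an Armijo linesearch. Repeating \eqref{iter} on one block is a cheap substitute for the exact block minimization of the nonlinear Gauss--Seidel method. For $m\ge3$ the latter can cycle around nonstationary points \cite{Powell}, and its classical analysis relies on convexity conditions \cite{GS}.

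Building on \cite{Bon}, Bonettini, Prato and Rebegoldi \cite[Theorem 1]{BPR} showed that the limit points produced by \eqref{iter} are stationary under two restrictions: the blocks are visited cyclically, and the number of steps per visit is bounded. Related works allow separable nonsmooth terms, and derive convergence of the whole sequence from the Kurdyka--\L ojasiewicz (KL) inequality and Lipschitz continuity of the gradient \cite{BST,BPR18,CPR,XY}. They keep a bound on the number of steps between two updates of a block, as does \cite{BM}. This bound has been avoided by assuming convexity \cite[Section 14.6]{OR}, by selecting blocks greedily \cite{TY}, or by drawing them at random. In particular, the recent paper \cite{Rand} proves almost sure convergence under the KL inequality for random schedules that may dwell arbitrarily long on one block. For an unrestricted schedule, however, the KL inequality does not even give stationarity: the method can fail on a quadratic function (Example \ref{ex:powell}).

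In this paper the only requirement on the schedule is that each block be chosen infinitely often. The choices may be adaptive or adversarial. Our main result, Theorem \ref{main}, gives stationarity under a condition that is void in the setting of \cite{BPR}, so it contains the theorem of that paper. It also gives convergence of the whole sequence, for all schedules at once, in the following situations.
\begin{itemize}
\item The sets are semialgebraic, and $f$ is the sum of a function with semialgebraic gradient and a term such as $\varepsilon\sum_j\cosh x_j$ or a logistic or Poisson loss of full rank. No data or parameter values are excluded, and $\nabla f$ need not be Lipschitz.
\item The sets are arbitrary, and $f=f_0+r$, where $\nabla f_0$ is locally Lipschitz and $r$ is a block separable polynomial of degree at most $N$, outside a set of codimension $N-n+1\ge1$. This codimension is optimal.
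\end{itemize}
In the second situation, if $f_0$ is $C^2$, we obtain for almost every $r$ a linear rate per sweep and, on semialgebraic sets, a trajectory of finite length.

Several ingredients are borrowed. The metric functions and the one-step argument come from \cite{Bon,BPR}, and the use of connected limit sets goes back to Ostrowski (see \cite[Section 14.1]{OR}). Excluding curves by means of Ax's theorem \cite{Ax} is a standard device for exponential equations \cite{Kirby}. We combine it with a dimension count for normal cones in the spirit of \cite{DL,Minty}. The perturbation arguments follow the pattern of \cite{SYC,SR}, and for unconstrained $C^\infty$ functions it is classical that nonisolated critical points have infinite codimension \cite{Tou}.

Section \ref{sec:rigid} recalls the generalized projections, introduces rigidity and verifies it for the classes above. Section \ref{sec:method} presents the method and its convergence analysis. Section \ref{sec:sharp} contains the counterexamples, and Section \ref{sec:concl} concludes.

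\section{Generalized gradient projections and rigid functions}\label{sec:rigid}
Let $P_i$ and $P$ be the Euclidean projections onto $\Omega_i$ and $\Omega$, and set
\[
R(x)=x-P(x-\nabla f(x)).
\]
For $I\subseteq\{1,\dots,m\}$, let $R_I$ collect the blocks $R_i$, $i\in I$. An \emph{$I$-slice} is a set $\{x\in\Omega: x_j=y_j\ \forall j\notin I\}$ with $y\in\Omega$. A point $x$ of a convex set $X$ is \emph{stationary} on $X$ if $\nabla f(x)^T(y-x)\ge0$ for all $y\in X$. Thus the stationary points on an $I$-slice are the zeros of $R_I$ in it, and those of \eqref{minf} are the zeros of $R$.

\begin{definition}[\cite{BPR}]
Let $S_i$ be a compact set of parameters. A \emph{metric function} for block $i$ is a family $h^i_\sigma:\Omega_i\times\Omega\to\R$, $\sigma\in S_i$, such that:
\begin{itemize}
\item[(H1)] $h^i_\sigma(\cdot,x)$ is convex, $C^1$, and has a unique minimizer $p_i(x;\sigma)$ on $\Omega_i$;
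\item[(H2)] $\nabla_1h^i_\sigma(x_i,x)^T(u-x_i)=\nabla_if(x)^T(u-x_i)$ for all $x\in\Omega$, $u\in\Omega_i$;
\item[(H3)] $h^i_\sigma(u,x)$ is jointly continuous in $(\sigma,u,x)$.
\end{itemize}
\end{definition}
Only for the rate of convergence we shall also assume:
\begin{itemize}
\item[(H4)] on bounded subsets of $\Omega_i\times\Omega$, the map $\nabla_1h^i_\sigma(\cdot,x)$ is strongly monotone and Lipschitz, uniformly in $x$ and $\sigma$.
\end{itemize}

\begin{example}
The Euclidean metric function $\nabla_if(x)^T(u-x_i)+\|u-x_i\|^2/(2\sigma)$, with $S_i\subset(0,\infty)$, satisfies (H1)--(H4). So do its scaled version, with a compact set of positive definite matrices, and its Bregman version, with a strongly convex $C^2$ kernel.
\end{example}

\begin{lemma}\label{lem:p}
The map $p_i$ is continuous. If $p_i(x;\sigma)=x_i$, then $R_i(x)=0$. Otherwise $\nabla_if(x)^T(p_i(x;\sigma)-x_i)<0$.
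\end{lemma}
\begin{proof}
Let $p=p_i(x;\sigma)$ and $\epsilon>0$. We have $h^i_\sigma(u,x)>h^i_\sigma(p,x)$ on the compact set $\{u\in\Omega_i:\|u-p\|=\epsilon\}$. By (H3) this persists, with the same $p$, for $(x',\sigma')$ near $(x,\sigma)$. Convexity then gives $\|p_i(x';\sigma')-p\|<\epsilon$. If $p=x_i$, the optimality condition and (H2) give $R_i(x)=0$. If not, $\nabla_if(x)^T(p-x_i)\le h^i_\sigma(p,x)-h^i_\sigma(x_i,x)<0$.
\end{proof}

The next property will replace the restrictions on the schedule. By a \emph{continuum} we mean a compact connected set with more than one point.

\begin{definition}
Let $I\ne\emptyset$. The function $f$ is \emph{$I$-rigid} if no $I$-slice contains a continuum of zeros of $R_I$. It is \emph{rigid} if it is $I$-rigid for every nonempty $I\subseteq\{1,\dots,m\}$.
\end{definition}

\begin{definition}
An \emph{exponential loss} is a strictly convex $C^1$ function $\rho:\R\to\R$ such that $\rho'(s)=\phi(e^s)$ for some semialgebraic $\phi:(0,\infty)\to\R$.
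\end{definition}

\begin{example}
Positive multiples of $\cosh s$, of the logistic loss $\log(1+e^{-s})$, of the Poisson loss $e^s-bs$ and of $\log\cosh(s-b)$ are exponential losses.
\end{example}

To deal with these functions we use three known facts.
\begin{itemize}
\item[(F1)] Every set that is first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$ is a finite union of connected real analytic manifolds \cite{vdDM,Wilkie}.
\item[(F2)] If $u_1,\dots,u_k$, $k\ge1$, are analytic functions of one variable, linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ \cite{Ax}.
\item[(F3)] Semialgebraic maps do not increase the dimension of semialgebraic sets, and injective ones preserve it. A semialgebraic subset of $\R^{k+1}$ of dimension at most $k$ lies in the zero set of a nonzero polynomial \cite[Section 2.8]{BCR}.
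\end{itemize}

\begin{proposition}\label{prop:exp}
Let the sets $\Omega_i$ be semialgebraic and let
\begin{equation}\label{expform}
f(x)=f_0(x)+\sum_{j=1}^{\ell}\rho_j(a_j^Tx),
\end{equation}
where $f_0\in C^1(O)$, $\nabla f_0$ is semialgebraic on $\Omega$, the $\rho_j$ are exponential losses and $a_1,\dots,a_\ell$ span $\R^n$. Then $f$ has finitely many stationary points on every slice. In particular, $f$ is rigid.
\end{proposition}
\begin{proof}
Suppose that a slice $X$ has infinitely many stationary points. Their set is definable, so by (F1) it contains a nonconstant analytic arc $x(t)$. The functions $u_j(t)=a_j^Tx(t)$ are not all constant. Renumber them so that $u_1,\dots,u_k$ form a maximal family linearly independent over $\mathbb Q$ modulo constants. With $u(t)=(u_1(t),\dots,u_k(t))$ we have
\[
u_j(t)=c_j+q_j^Tu(t),\qquad c_j\in\R,\quad q_j\in\mathbb Q^k,\quad j=1,\dots,\ell.
\]

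We first reduce the problem to $\R^k$. Put $\pi x=(a_1^Tx,\dots,a_k^Tx)$ and
\[
L=\{x\in\R^n: a_j^Tx=c_j+q_j^T\pi x,\ j=1,\dots,\ell\}.
\]
This affine space contains the arc, and $\pi$ is injective on it because the $a_j$ span $\R^n$. Choose an affine map $\iota:\R^k\to\R^n$, with linear part $B$, such that $\iota\pi x=x$ on $L$. The set $K=\pi(X\cap L)$ is closed, convex and semialgebraic. For $v\in K$ we have $f(\iota v)=f_0(\iota v)+g(v)$, where
\[
g(v)=\sum_{j=1}^\ell\rho_j(c_j+q_j^Tv).
\]
The function $g$ is strictly convex on $\R^k$, since its first $k$ terms are $\rho_j(v_j)$. Moreover $\nabla g(v)=\Psi(e^{v_1},\dots,e^{v_k})$, with
\[
\Psi(y)=\sum_{j=1}^\ell\phi_j\big(e^{c_j}y_1^{q_{j1}}\cdots y_k^{q_{jk}}\big)\,q_j,\qquad y\in(0,\infty)^k.
\]
The map $\Psi$ is semialgebraic because the exponents are rational, and it is injective because $g$ is strictly convex.

Now set $w(v,y)=v-B^T\nabla f_0(\iota v)-\Psi(y)$ and consider the semialgebraic set
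\[
Z=\{(v,y)\in K\times(0,\infty)^k:\ v=P_K(w(v,y))\},
\]
where $P_K$ is the projection onto $K$. On $Z$ the value of $w$ determines $v$, hence $\Psi(y)$, hence $y$. So $w:Z\to\R^k$ is injective and $\dim Z\le k$ by (F3).

Since $x(t)$ is stationary on $X\cap L$, the point $u(t)$ is stationary for $f_0\circ\iota+g$ on $K$. This means that
\[
\big(u_1(t),\dots,u_k(t),e^{u_1(t)},\dots,e^{u_k(t)}\big)\in Z.
\]
Applying (F3) to the coordinate projections of $Z$, we see that any $k+1$ of these $2k$ functions satisfy a nontrivial polynomial relation. This contradicts (F2).
\end{proof}

We turn to general functions and sets. Let $\PN$ be the space of functions $r(x)=\sum_{i=1}^m r_i(x_i)$, where each $r_i$ is a polynomial of degree at most $N$.

\begin{proposition}\label{prop:codim}
Let $\nabla f_0$ be locally Lipschitz on $O$ and let $N\ge n$. The set of $r\in\PN$ for which $f_0+r$ is not rigid has Hausdorff dimension at most $\dim\PN-(N-n+1)$. Moreover, the rigid functions form a dense $G_\delta$ subset of $C^1(O)$, for the topology of $C^1$ convergence on compact sets.
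\end{proposition}
\begin{proof}
We describe $N$ points of one slice by recording which of their blocks coincide. A \emph{pattern} consists of a nonempty set $I$, a scalar coordinate $\chi$ belonging to a block $i^*\in I$, and a partition of $\{1,\dots,N\}$ for each block. The partition for $i^*$ consists of singletons, and the partitions for blocks outside $I$ have a single class. There are finitely many patterns.

Fix a pattern. Introduce a vector $w_{i,\kappa}\in\R^{n_i}$ for each block $i$ and each class $\kappa$ of its partition, and collect these vectors in $\xi\in\R^a$. For $s=1,\dots,N$, let $z^s(\xi)\in\Omega$ have $i$-th block $P_i(w_{i,\kappa})$, where $\kappa\ni s$. Let $U\subseteq\R^a$ be the open set on which distinct classes of the same block give distinct projections. Consider the system
\begin{equation}\label{system}
\nabla r_i(P_i(w_{i,\kappa}))=P_i(w_{i,\kappa})-w_{i,\kappa}-\nabla_if_0\big(z^{\min\kappa}(\xi)\big)\qquad\text{for all }i\in I\text{ and all }\kappa.
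\end{equation}
It has $b\ge N$ scalar equations, and $0\le a-b=\sum_{j\notin I}n_j\le n-1$.

For $\xi\in U$ the left side is a surjective linear function of $r$. Indeed, the gradient of a polynomial of degree at most $N$ can be prescribed at $N$ or fewer distinct points. To see this, rotate the variables so that the points have distinct first coordinates, and take a polynomial $\psi_1(u_1)+\sum_{l\ge2}u_l\psi_l(u_1)$. Lagrange interpolation in degree at most $N-1$ provides first $\psi_l$, $l\ge2$, and then $\psi_1'$. Consequently, near any point of $U$, system \eqref{system} expresses $b$ coefficients of $r$ as locally Lipschitz functions of $\xi$ and of the other $\dim\PN-b$ coefficients.

The map $\tau(\xi)=(\chi(z^1(\xi)),\dots,\chi(z^N(\xi)))$ is Lipschitz from $\R^a$ to $\R^N$. By the coarea formula \cite[Section 3.4]{EG}, almost all its fibers have Hausdorff dimension at most $a-N$. Choose a countable dense set $T\subset\R^N$ of vectors with distinct entries whose fibers have this property for every pattern. The set of $r$ for which \eqref{system} has a solution in $E=U\cap\tau^{-1}(T)$ is a countable union of Lipschitz images of subsets of $E\times\R^{\dim\PN-b}$. Its dimension is therefore at most
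\[
(a-N)+(\dim\PN-b)\le\dim\PN-(N-n+1).
\]

It remains to show that these sets cover all the $r$ in question. Suppose that, for $f=f_0+r$, an $I$-slice contains a continuum of zeros of $R_I$. Some coordinate $\chi$ maps it onto a nondegenerate interval. Hence it contains points $z^1,\dots,z^N$ with $(\chi(z^s))_s\in T$. Equality of their blocks defines a pattern. The vectors $w_{i,\kappa}=z^s_i-\nabla_if(z^s)$, $s=\min\kappa$, for $i\in I$, and $w_{j,\kappa}=z^1_j$ for $j\notin I$, then give a solution of \eqref{system} in $E$. This proves the first claim.

Smooth functions are dense in $C^1(O)$, so rigid functions are dense by the first claim. For fixed $I$ and $k$, consider the functions for which some $I$-slice contains a continuum of zeros of $R_I$, of diameter at least $1/k$, within $\{\|x\|\le k\}$. They form a closed set, because any sequence of such continua has a subsequence converging to a continuum in the Hausdorff metric. The nonrigid functions are the union of these countably many closed sets.
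\end{proof}

For the rate we need a local property. When $f$ is $C^2$, we call a stationary point $\bar x$ of \eqref{minf} \emph{regular} if $R$ is differentiable at $\bar x$ and the principal block submatrices $R'(\bar x)_{II}$ are invertible for all nonempty $I$. A regular point may be a saddle.

\begin{proposition}\label{prop:reg}
Let $f_0\in C^2(O)$ and $N\ge2$. For almost every $r\in\PN$, all stationary points of $f=f_0+r$ on $\Omega$ are regular. If the $\Omega_i$ are semialgebraic, then for almost every $r$ the map $R$ is also $C^1$ near each of these points.
\end{proposition}
\begin{proof}
Let $G\subseteq\R^n$ be a Borel set of full measure on which $P$ is differentiable. In the semialgebraic case, take for $G$ an open set of full measure on which the semialgebraic map $P$ is $C^1$. Write $r(x)=\hat r(x)+v^Tx$, where $\hat r$ has no linear terms. If $\bar x$ is stationary and $w=\bar x-\nabla f(\bar x)$, then $\bar x=P(w)$ and
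\begin{equation}\label{tilt}
v=P(w)-w-\nabla(f_0+\hat r)(P(w)).
\end{equation}
For $w\in G$ the matrix $Q=P'(w)$ is block diagonal, and $y^TQy\ge0$ for all $y$ because $P$ is monotone. By the chain rule,
\[
R'(\bar x)_{II}=\mathrm{Id}-Q_{II}+Q_{II}\nabla^2_{II}(f_0+\hat r)(P(w)).
\]
For fixed $w\in G$, the determinant of the right side is a polynomial in $\hat r$. To see that it is not identically zero, take $\hat r=\gamma\|x\|^2/2$ and put $H=\nabla^2_{II}f_0(P(w))$. A vector $u$ in the kernel satisfies $u=Q_{II}y$ with $y=(1-\gamma)u-Hu$. Hence $0\le y^Tu=(1-\gamma)\|u\|^2-u^THu$, which forces $u=0$ for large $\gamma$.

By Fubini's theorem, the pairs $(w,\hat r)$ for which $w\notin G$ or one of these determinants vanishes form a null set. The map $(w,\hat r)\mapsto(v,\hat r)$ given by \eqref{tilt} is locally Lipschitz between spaces of equal dimension, so the image of that set is null. Every $r$ outside the image has the stated properties.
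\end{proof}

\section{Block generalized gradient projection method in arbitrary order}\label{sec:method}
The method is stated in Algorithm \ref{alg}, where the index $t$ counts single block updates.

\begin{algorithm}[ht]
\caption{Block generalized gradient projection in arbitrary order}\label{alg}
Fix metric functions satisfying (H1)--(H3), numbers $\beta,\delta\in(0,1)$ and $x^0\in\Omega$.\\
\textsc{For} $t=0,1,2,\dots$
\begin{itemize}
\item[1.] Choose a block $i_t$ and a parameter $\sigma_t\in S_{i_t}$, in any way such that each block is chosen infinitely often.
\item[2.] Let $d^t$ have block $i_t$ equal to $p_{i_t}(x^t;\sigma_t)-x^t_{i_t}$ and all other blocks zero.
\item[3.] Let $\lambda_t$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $f(x^t+\lambda d^t)\le f(x^t)+\beta\lambda\nabla f(x^t)^Td^t$.
\item[4.] Set $x^{t+1}=x^t+\lambda_td^t$.
\end{itemize}
\textsc{End}
\end{algorithm}

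By Lemma \ref{lem:p} the linesearch terminates and $f(x^t)$ is nonincreasing. The method of \cite{BPR} is the case in which the $k$-th cycle selects the blocks $i=1,\dots,m$ in turn, $L_i^{(k)}$ times each, with $1\le L_i^{(k)}\le L_i$.

A \emph{window} is an integer interval $W=[a,b]$, $a\le b$. Its set of blocks, its diameter and its decrease are
\[
I(W)=\{i_t:a\le t<b\},\qquad D(W)=\max_{s,t\in W}\|x^s-x^t\|,\qquad \Delta(W)=f(x^a)-f(x^b).
\]
For $I\neq\emptyset$, we call $W$ an \emph{$I$-sweep} if $I(W)=I$ and $I([a,b-1])\ne I$. When $I=\{1,\dots,m\}$ we speak of a \emph{full sweep}. Reading from left to right, any window with $I(W)\subseteq I$ splits into consecutive $I$-sweeps, possibly none, and a remainder whose blocks form a proper subset of $I$. We call all of these its \emph{pieces}. In the same way, the whole run splits into infinitely many full sweeps.

We say that $I$ is \emph{persistent} if the run contains arbitrarily long strings of consecutive $I$-sweeps. If the gaps between updates of each block are bounded, as in \cite{BPR}, no proper subset of $\{1,\dots,m\}$ is persistent. For the cyclic order with unbounded inner loops, the only proper subsets that can be persistent are singletons.

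\begin{lemma}\label{lem:step}
If $t_k\to\infty$ and $x^{t_k}\to z$, then $d^{t_k}\to0$. Moreover $R_i(z)=0$ for every $i$ that occurs infinitely often among the $i_{t_k}$.
\end{lemma}
\begin{proof}
By monotonicity $f(x^t)\to f(z)$. It suffices to treat a subsequence along which $i_{t_k}=i$ and $\sigma_{t_k}\to\sigma$. By Lemma \ref{lem:p}, $d^{t_k}\to d$, where $d_i=p_i(z;\sigma)-z_i$ and the other blocks vanish.

Suppose $d\ne0$, so that $\nabla f(z)^Td<0$. By continuity there is $\bar\lambda\in(0,1]$ with
\[
\nabla f(x^{t_k}+\lambda d^{t_k})^Td^{t_k}\le\beta\nabla f(x^{t_k})^Td^{t_k}
\]
for all $\lambda\in[0,\bar\lambda]$ and all large $k$. Then the Armijo test holds on $(0,\bar\lambda]$, so $\lambda_{t_k}\ge\delta\bar\lambda$. Hence $f(x^{t_k})-f(x^{t_k+1})$ stays away from zero, which is impossible. Thus $d=0$, and $R_i(z)=0$ by Lemma \ref{lem:p}.
\end{proof}

The next proposition passes from single steps to windows of unbounded length.

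\begin{proposition}\label{prop:window}
Let $I\ne\emptyset$ and let $f$ be $J$-rigid for every persistent $J\subsetneq I$. Let $W_k=[a_k,b_k]$ be windows with $I(W_k)\subseteq I$, $a_k\to\infty$ and $x^{a_k}\to z$.
\begin{itemize}
\item[(i)] If the $W_k$ are $I$-sweeps, then $D(W_k)\to0$ and $R_I(z)=0$.
\item[(ii)] If $f$ is $I$-rigid or $I$ is not persistent, then $D(W_k)\to0$.
\end{itemize}
\end{proposition}
\begin{proof}
We argue by induction on the cardinality of $I$. The induction hypothesis gives the conclusion of (ii) for windows whose blocks form a proper subset of $I$, the empty set being trivial.

(i) Without its last step, $W_k$ is such a window, so its diameter tends to zero. The last step tends to zero by Lemma \ref{lem:step}. Thus $D(W_k)\to0$. Each $i\in I$ is updated within each $W_k$, at points that tend to $z$, and Lemma \ref{lem:step} gives $R_i(z)=0$.

(ii) Suppose the claim fails. After passing to a subsequence and shortening the windows, there is $\varrho>0$ such that $\|x^t-z\|\le\varrho$ for $a_k\le t<b_k$, while $\|x^{b_k}-z\|>\varrho$. Split $W_k$ into $M_k$ $I$-sweeps and a remainder, and let $\epsilon_k$ be the largest diameter of a piece.

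We have $\epsilon_k\to0$. Otherwise we could select pieces with diameters bounded away from zero. Their starting points lie in the ball, so we could assume that they converge, contradicting (i) or the induction hypothesis. Since $(M_k+1)\epsilon_k\ge\varrho-\|x^{a_k}-z\|$, it follows that $M_k\to\infty$. Hence $I$ is persistent.

Let $Z_k$ be the set of starting points of the $M_k$ sweeps. Along a subsequence, $Z_k$ converges in the Hausdorff metric to a compact set $Z$. Consecutive points of $Z_k$ are at most $\epsilon_k$ apart, so $Z$ is connected. The first point of $Z_k$ is $x^{a_k}$ and the last is within $2\epsilon_k$ of $x^{b_k}$. So $Z$ contains $z$ and a point at distance $\varrho$ from $z$. The blocks outside $I$ do not move during $W_k$, so $Z$ lies in the $I$-slice through $z$. Finally $R_I=0$ on $Z$ by (i). Thus $I$ is persistent and $f$ is not $I$-rigid, against the assumption.
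\end{proof}

A quantitative form of the same induction gives the rate.

\begin{proposition}\label{prop:rate}
Let $f\in C^2(O)$, assume (H4), and suppose that $x^t$ converges to a regular stationary point $\bar x$. Let $W_0,W_1,\dots$ be the consecutive full sweeps of the run. Then
\begin{equation}\label{rate}
\max_{t\in W_k}\|x^t-\bar x\|=\mathcal O(\theta^k),
\end{equation}
where $\theta\in(0,1)$ depends only on $f$, $\Omega$, $\bar x$, $\beta$, $\delta$ and the metric functions. If $R$ is $C^1$ near $\bar x$, then also $\sum_t\|x^{t+1}-x^t\|<\infty$.
\end{proposition}
\begin{proof}
Fix a small closed ball $V\subset O$ centered at $\bar x$. Both $\nabla f$ and $R$ are Lipschitz on $V$. By Lemma \ref{lem:step}, $d^t\to0$, and we only consider times so late that $x^t$ and $x^t+d^t$ belong to $V$. The letter $C$ denotes constants that depend only on the data listed in the statement.

By regularity, if $x,y$ lie in one $I$-slice and within distance $\varrho$ of $\bar x$, then
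\begin{equation}\label{eb}
\|x-y\|\le C\|R_I(x)-R_I(y)\|+\omega(\varrho),\qquad 0\le\omega(\varrho)=o(\varrho).
\end{equation}
If $R$ is $C^1$ near $\bar x$ and $V$ is small enough, this holds on $V$ with $\omega=0$.

\emph{Single steps.} Write $x=x^t$, $i=i_t$, $h=h^i_{\sigma_t}$, $p=p_i(x;\sigma_t)$, $d=p-x_i$, $g=\nabla_if(x)$ and $\eta_t=f(x^t)-f(x^{t+1})$. Let $e=\nabla_1h(p,x)-\nabla_1h(x_i,x)$. By (H4), $\|e\|\le C\|d\|$ and $\|d\|^2\le Ce^Td$. The optimality of $p$ and (H2) give
\begin{equation}\label{opt}
(g+e)^T(u-p)\ge0\qquad\forall u\in\Omega_i.
\end{equation}
Taking $u=x_i$ yields $\|d\|^2\le-Cg^Td$. Since $f(x^t+\lambda d^t)\le f(x^t)+\lambda g^Td+C\lambda^2\|d\|^2$, the steplengths $\lambda_t$ are bounded below by a positive constant. Hence $-g^Td\le C\eta_t$.

Inequality \eqref{opt} also says that $p=P_i(p-g-e)$, so $\|R_i(x)\|\le2\|d\|+\|e\|$. Finally, it implies $g^T(x_i-u)\le-g^Td+e^T(u-p)$. Altogether, for all $u\in\Omega_i$,
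\begin{equation}\label{one}
\|x^{t+1}-x^t\|+\|R_i(x^t)\|\le C\sqrt{\eta_t},\qquad \nabla_if(x^t)^T(x_i^t-u)\le C\big(\eta_t+\|x^t_i-u\|^2\big).
\end{equation}

\emph{Sweeps.} Let $W=[a,b]$ be an $I$-sweep, and let $y\in V$ lie in the $I$-slice through $x^a$. For each $i\in I$, apply \eqref{one} at the first update $t\ge a$ of block $i$, where $x_i^t=x_i^a$ and $\|x^t-x^a\|\le D(W)$. Using $f(x^a)-f(y)\le\nabla f(x^a)^T(x^a-y)+C\|x^a-y\|^2$, we obtain
\begin{align}
\|R_I(x^a)\|&\le C\big(\sqrt{\Delta(W)}+D(W)\big),\label{s1}\\
f(x^a)-f(y)&\le C\big(\Delta(W)+D(W)^2+\|x^a-y\|^2\big).\label{s2}
\end{align}

\emph{Windows.} We claim that any window $W$ whose points are within distance $\varrho$ of $\bar x$ satisfies
\begin{equation}\label{diam}
D(W)\le C\big(\sqrt{\Delta(W)}+\omega(\varrho)\big).
\end{equation}
Use induction on the cardinality of $I=I(W)$, the empty case being trivial. The induction hypothesis and \eqref{one} give the bound for each piece of $W$. By \eqref{s1} and \eqref{eb}, the same bound holds for the distance between the starting points of any two $I$-sweeps of $W$. Every point of $W$ is joined to such a starting point by at most two pieces. This proves \eqref{diam}, the constant being enlarged at most $m$ times.

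\emph{Rate.} Let $\varrho_k$ be the left side of \eqref{rate} and let $z^k$ be the starting point of $W_k$. Apply \eqref{eb} to $z^k$ and $\bar x$, and then use \eqref{s1} and \eqref{diam}:
\[
\varrho_k\le\|z^k-\bar x\|+D(W_k)\le C\big(\sqrt{\Delta(W_k)}+\omega(\varrho_k)\big).
\]
Since $\varrho_k\to0$, we get $\varrho_k^2\le C\Delta(W_k)$ for large $k$. Then \eqref{s2} with $y=\bar x$ gives
\[
0\le f(z^k)-f(\bar x)\le C\big(f(z^k)-f(z^{k+1})\big).
\]
So $f(z^k)-f(\bar x)$ decreases geometrically. It dominates $\Delta(W_k)$, and \eqref{rate} follows.

\emph{Length.} Let now $\omega=0$. We prove, again by induction on the cardinality of $I=I(W)$, that the sum of the step lengths in $W$ is at most $C\sqrt{\Delta(W)}$. By the induction hypothesis and \eqref{one}, this holds for each piece of $W$, with its own decrease. Let $y^1,\dots,y^M$ be the starting points of the $I$-sweeps of $W$, and let $\Delta_1,\dots,\Delta_M$ be their decreases. We must bound $\sum_j\sqrt{\Delta_j}$.

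For $s\le s'$, inequalities \eqref{eb}, \eqref{s1} and \eqref{diam} give $\|y^s-y^{s'}\|^2\le C(\Delta_s+\Delta_{s'})$. Then \eqref{s2} gives
\[
\sum_{j=s}^{s'}\Delta_j=f(y^s)-f(y^{s'})+\Delta_{s'}\le C(\Delta_s+\Delta_{s'}).
\]
Put $T_s=\sum_{j=s}^{M+1-s}\Delta_j$, empty sums being zero. The last inequality implies $T_s\le2C(T_s-T_{s+1})$. Thus $T_s$ decreases geometrically, with a ratio independent of $M$, and
\[
\sum_{j=1}^M\sqrt{\Delta_j}\le2\sum_{s\ge1}\sqrt{T_s}\le C\sqrt{T_1}\le C\sqrt{\Delta(W)}.
\]
This completes the induction. Applying the bound to $[a,b]$ and letting $b\to\infty$ proves that the length is finite.
\end{proof}

We can now state the main result. Its exceptional sets do not depend on the schedule, the starting point, the metric functions or the linesearch parameters.

\begin{theorem}\label{main}
Let $f\in C^1(O)$ and let $\bar x$ be a limit point of a sequence $\{x^t\}$ generated by Algorithm \ref{alg}.
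\begin{itemize}
\item[(i)] If $f$ is $I$-rigid for every persistent $I\subsetneq\{1,\dots,m\}$, then $\bar x$ is stationary for \eqref{minf}. Moreover, if $t_k\to\infty$ and $x^{t_k}\to\bar x$, the diameter of the full sweep starting at $t_k$ tends to zero.
\item[(ii)] If $f$ is rigid, the whole sequence converges to the stationary point $\bar x$. This holds
\begin{itemize}
\item[(a)] for every problem satisfying the assumptions of Proposition \ref{prop:exp};
\item[(b)] for $f=f_0+r$, with $\nabla f_0$ locally Lipschitz and $N\ge n$, for all $r\in\PN$ outside a set of Hausdorff codimension at least $N-n+1$;
\item[(c)] for all $f$ in a dense $G_\delta$ subset of $C^1(O)$.
\end{itemize}
\item[(iii)] Let $f=f_0+r$ with $f_0\in C^2(O)$, let $N\ge\max\{n,2\}$ and assume (H4). For almost every $r\in\PN$ the sequence converges with the linear rate \eqref{rate} and, if the $\Omega_i$ are semialgebraic, it has finite length.
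\end{itemize}
\end{theorem}
\begin{proof}
Each block is chosen infinitely often, so a full sweep starts at every time. Part (i) is therefore Proposition \ref{prop:window}(i) with $I=\{1,\dots,m\}$.

For (ii), let $a_k\to\infty$ with $x^{a_k}\to\bar x$. If the sequence did not converge, there would be times $b_k>a_k$ with $\|x^{b_k}-\bar x\|$ bounded away from zero. The windows $[a_k,b_k]$ would contradict Proposition \ref{prop:window}(ii). Case (a) follows from Proposition \ref{prop:exp}, and cases (b) and (c) from Proposition \ref{prop:codim}.

For (iii), the exceptional set in (b) is null. Outside it and the null set of Proposition \ref{prop:reg}, we can apply (ii) and then Proposition \ref{prop:rate}.
\end{proof}

In the setting of \cite{BPR} the assumption in (i) is void, and the full sweep starting at an outer iterate contains the partial updates of the first $m-1$ blocks. So (i) recovers both assertions of \cite[Theorem 1]{BPR}. For one explicit regularizer, not even the existence of a limit point has to be assumed.

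\begin{corollary}\label{cor}
Let $f_0\in C^1(O)$, and let the sets $\Omega_i$ and the restriction of $\nabla f_0$ to $\Omega$ be semialgebraic. Let $f(x)=f_0(x)+\varepsilon\sum_{j=1}^n\cosh x_j$, the sum running over the scalar coordinates. For every $\varepsilon>0$, every sequence generated by Algorithm \ref{alg} converges to a stationary point of $f$ on $\Omega$.
\end{corollary}
\begin{proof}
A continuous semialgebraic function on a closed semialgebraic set has polynomial growth \cite[Proposition 2.6.2]{BCR}. This applies to $\|\nabla f_0\|$, and integration along segments shows that $f_0$ has polynomial growth on $\Omega$. Hence $f$ is coercive on $\Omega$, the sequence is bounded, and Theorem \ref{main}(ii)(a) applies.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
In both examples $\Omega=\R^n$, the blocks are scalar and the metric function is Euclidean. The first adapts Powell's example \cite{Powell}. It shows that the bound on the inner iterations in \cite{BPR} cannot simply be deleted.

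\begin{example}\label{ex:powell}
Let $f(x)=-x_1x_2-x_2x_3-x_3x_1$ and $\sigma=1/2$. Since $f$ is affine in each variable, $\lambda_t=1$ for all $t$. Each step adds to one coordinate half the sum of the other two. The numbers $u_s=(-1)^s(1+2^{-s})$ satisfy
\[
u_{s+3}=u_s+(2^{s+4}+9)\,\frac{u_{s+1}+u_{s+2}}2.
\]
Start from $(u_0,u_1,u_2)$, visit the blocks cyclically, and make $2^{s+4}+9$ steps in visit $s=0,1,\dots$ That visit replaces $u_s$ by $u_{s+3}$. The sequence is bounded, and at all times two coordinates exceed $1$ in modulus. The origin is the only stationary point, so no limit point is stationary.

Taking $f_0=f-\varepsilon\|x\|^2$ also shows that Corollary \ref{cor} fails if $\cosh x_j$ is replaced by $x_j^2$.
\end{example}

The second example shows that the codimension in Theorem \ref{main}(ii)(b) is exact for every $n\ge3$. Its $n-1$ auxiliary variables cancel $n-1$ coefficients of the perturbation.

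\begin{example}\label{ex:sharp}
Let $n\ge3$ and write $x=(s,y_1,\dots,y_{n-1})$. Take $\xi_1=1/2$, $\xi_2=-1/2$ and distinct $\xi_3,\dots,\xi_{n-1}\in(-1/2,1/2)$. Define
\[
\varphi_l(s)=\tfrac32(s-\xi_l)+\eta(s-\xi_l)^l,\qquad f_0(s,y)=\sum_{l=1}^{n-1}\Big(y_l\varphi_l(s)+\tfrac12y_l^2\Big),
\]
with $\eta>0$ so small that $1<\varphi_l'<2$ on $[-1,1]$. Let every $S_i$ be $[\bar\sigma,8\bar\sigma]$, where $\bar\sigma=(1-\beta)/16$. Consider $r=r_0(s)+\sum_lr_l(y_l)\in\PN$ with $\deg r_0\le n-1$. We claim that, for every sufficiently small such $r$, Algorithm \ref{alg} applied to $f=f_0+r$ admits a bounded run with no stationary limit point.

Since $\varphi_l'$ has degree exactly $l-1$, there is a unique $y^*$ with $\sum_ly_l^*\varphi_l'+r_0'=0$, and $y^*\to0$ as $r\to0$. With $e=y-y^*$,
\[
\partial_sf=\sum_le_l\varphi_l'(s),\qquad \partial_{y_l}f=\varphi_l(s)+y_l+r_l'(y_l).
\]
On $[-1,1]$ we have $|\varphi_l|\le3$. For small $r$ we have $|r_l'|<1$ and $|r_l''|\le1/2$ on $[-4,4]$. So for $s\in[-1,1]$ the function $\partial_{y_l}f$ has a unique zero $Y_l(s)\in(-4,4)$, which is continuous and strictly decreasing in $s$. Moreover $Y_l(s_l)=y_l^*$ at a point $s_l$ close to $\xi_l$. For small $r$ the $s_l$ are distinct points of $(-1,1)$, with $s_2$ the smallest and $s_1$ the largest.

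Since $\sigma\le(1-\beta)/2$, the Armijo test accepts $\lambda=1$ whenever the second derivative in the updated variable is at most $2$ along the step. Two kinds of moves are therefore available.

First, $\partial^2_{y_l}f\in[1/2,3/2]$ on $[-4,4]$. Hence repeated updates of $y_l$ make it converge monotonically to $Y_l(s)$.

Second, suppose that $e_l=0$ for $l\ge3$, that $e_1<0<e_2$, and that $\epsilon=\max\{|e_1|,e_2\}$ is small. If $|e_1|\ge4e_2$, then $\partial_sf\in[-2\epsilon,-\epsilon/2]$ and $|\partial_s^2f|\le2$ on $[-1,1]$. By the choice of $\sigma$, a step can increase $s$ by any amount in $[2\bar\sigma\epsilon,4\bar\sigma\epsilon]$, as long as it stays in $[-1,1]$. So $s$ can reach exactly any point of $[-1,1]$ that is at least $2\bar\sigma\epsilon$ to its right. If $e_2\ge4|e_1|$, the same holds to the left.

Start from $s=s_2$, with $e$ as above, $|e_1|\ge4e_2$, and $2\bar\sigma\epsilon$ smaller than the gaps between the $s_l$. Repeat the following operations.
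\begin{itemize}
\item[1.] Move $s$ to the right. At each $s_l$, $l\ge3$, stop and update $y_l$ once, which leaves it unchanged. End at a point $s>s_1$ with $Y_1(s)-y_1^*\in(-e_2/4,0)$.
\item[2.] Update $y_1$ until $e_1\in(-e_2/4,0)$.
\item[3.] Move $s$ to the left, to a point $s<s_2$ with $Y_2(s)-y_2^*\in(0,|e_1|/4)$.
\item[4.] Update $y_2$ until $e_2\in(0,|e_1|/4)$.
\end{itemize}
Each round updates every block, keeps $s$ in $[-1,1]$ and divides $\epsilon$ by at least $16$. Thus all limit points have the form $(s,y^*)$ with $|s|\le1$. Stationarity would require both $s=s_1$ and $s=s_2$, so the claim is proved.

For $N\ge n$, these perturbations fill a neighborhood of zero in a subspace of $\PN$ of codimension $N-n+1$. For $N\le n-1$ they fill a neighborhood of zero in $\PN$. Hence, for $n\ge3$ scalar blocks, $n$ is the least degree for which almost every separable perturbation guarantees convergence in all orders.
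\end{example}

\section{Conclusions}\label{sec:concl}
The cyclic order and the bound on the inner iterations in \cite{BPR} serve to prevent a drift along continua of points that are stationary on a slice. When no slice contains such a continuum, both restrictions can be dropped, and any sequence with a limit point converges. This covers every semialgebraic problem combined with exponential losses of full rank. For general objectives with locally Lipschitz gradient, it covers all separable polynomial perturbations outside a set whose worst-case codimension we have determined. The limit is stationary for the objective including the added term, and Example \ref{ex:powell} shows that no such statement holds for all objectives.

Three questions remain open here: a rate of convergence in Corollary \ref{cor}, finite length in Theorem \ref{main}(iii) for arbitrary convex sets, and the exact codimension when the blocks are not scalar.

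\end{document}
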